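# The Threshold for Linkage Attacks on Databases With Low Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linkage attack uses some of an individual's values, possibly with errors, to locate that individual among the $n$ records of a de-identified database. Merener [11] proves that such attacks succeed on sparse databases, and reports that his theorems become vacuous when records lie close together. We determine how far the guarantee extends in that regime.

Suppose that any two records *conflict* on at least $d$ attributes, meaning that both are non-null there and no value is within the error tolerance of both. Suppose also that each value of the target is hidden from the adversary independently with probability $\rho$. The union bound behind the known theorems needs $\rho<n^{-1/d}$. For $3\le d\le\frac12\log n$, we show that the worst-case threshold has order
$$\frac{d}{\log n}\,\log\frac{\log n}{d}.$$
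The attack works for any number of attributes and any set of values, and allows null entries and bounded errors. Binary databases without nulls or errors show that no adversary does better.

For $3\le d=(\log n)^{o(1)}$ we also find the constant: the worst-case probability of success vanishes above $\lfloor\frac{d-1}{2}\rfloor\frac{\log\log n}{\log n}$, and does not vanish below it. If records are only required to differ in their supports, the union bound cannot be improved.

**Keywords.** Linkage attack, de-anonymization, sparsity, erasures, sphere packing

## 1 Introduction

Removing names from a database leaves the records open to linkage: someone who knows part of a record may be able to find all of it. Narayanan and Shmatikov [12] demonstrated this on the Netflix data. Merener [11] repaired their general analysis and proved that a logarithmic number of values suffices when distinct records have similarity bounded away from 1.

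Section 4.5 of [11] meets the limit of this theory. On the non-sensitive attributes of a health survey, the records are so close together that the theorems ask for more values than there are attributes. An experimental attack nevertheless succeeds. This raises a question: if records are only known to disagree on $d$ attributes, what fraction of the target's values can the adversary afford to miss?

We answer it up to an absolute constant for $3\le d\le\frac12\log n$ (Theorem 6). For $3\le d=o(\log n)$ we answer it up to a factor $2+o(1)$, and for $3\le d=(\log n)^{o(1)}$ we obtain the exact constant (Theorem 7). For instance, with $d=3$ the union bound tolerates a hidden fraction of order $n^{-1/3}$, whereas the threshold is $\log\log n/\log n$. For fully supported databases, Theorem 9 gives the same conclusions with the sparsity hypothesis and the fixed number of known values used in [11].

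The new adversary uses some of the known values to estimate how surprising each candidate's remaining values would be. It then discards the surprising candidates. A packing argument shows that, with good probability, only the target is left.

These are asymptotic, worst-case results for an adversary who knows most of the values under consideration. We do not claim useful numerical bounds for the survey in [11].

### 1.1 Related Work

The general theorems in [11, 12] apply a union bound over the wrong records. Datta, Sharma and Sinha [6] analyze a variant of the algorithm of [12] under further hypotheses on the database and the auxiliary information. Sharp thresholds are known for matching databases drawn from probabilistic models, as in [5]. Our databases are arbitrary.

Without errors or nulls, our problem is to decode a code with $n$ words and minimum distance $d$ from random erasures, with no assumption on its length or alphabet. Equivalently, it is to bound the size of a random projection, or *trace*, of the code. Shearer's inequality [3] gives success probability at least $n^{-\rho}$, so it tolerates $\rho$ of order $1/\log n$. Alon, Moshkovitz and Solomon [1] give further bounds on traces, without a hypothesis on distance.

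Closest in spirit is Theorem 3 of Pernice, Sprumont and Wootters [13]. It turns list decoding into decoding from random erasures when the distance is much larger than the logarithm of the list size. Combining this idea with Shearer's inequality suggests the order $d/\log n$. The true threshold is larger by the factor $\log(\log n/d)$, and we reach it even for bounded $d$, with errors and nulls.

Several of our tools are borrowed. Lemma 1 is the optimality condition for log-optimal portfolios [4, Chapter 16]. Joshi et al. [8] use multiplicative weights to learn when several answers are acceptable, which is analogous to our treatment of errors. Proposition 4 combines Hamming's packing argument with a change of the random set, reminiscent of the encoding arguments in [2]. All the codes we use are classical [10].

### 1.2 Organization of the Paper

Section 2 describes the model. Section 3 recalls the theorem of [11] that we improve, and gives three cases that limit the possible improvements. Section 4.1 presents the adversary, and sections 4.2 and 4.3 locate the threshold. Section 4.4 returns to auxiliary information of fixed size.

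## 2 Preliminaries

### 2.1 Motivation

The following heuristic explains the answer. Identifying a record takes $\log n$ units of information, and hiding a fraction $\rho$ of the values should remove about $\rho\log n$ of them. On the other hand, records at distance at least $2t+1$ have redundancy, which turns out to replace about $t\log(1/\rho)$ units. The attack should therefore work while
$$\rho\log n<t\log(1/\rho).$$
For a short binary linear code, both quantities can be read off from its dimensions. An arbitrary database has no comparable ambient space in which to measure volumes. Our adversary builds a suitable measure from its auxiliary information.

### 2.2 Definitions

**Notation.** Logarithms are natural unless a base is shown. Throughout,
$$L=\log n,\qquad t=\Big\lfloor\frac{d-1}{2}\Big\rfloor,\qquad z=\frac Ld,\qquad \rho_0=\frac{\log z}{z}.$$
For $d\ge3$ we have $t\ge d/4$ and $d-2\le 2t\le d-1$.

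We use the terminology of [11]. A database $D$ is an array with $c$ columns (attributes), whose entries lie in a set $\mathbb V$ containing the null value $\perp$. Its rows are the records, and $supp(y)=\{i:y_i\ne\perp\}$. It is *fully supported* if it has no null entries.

A function $sim:\mathbb V\times\mathbb V\to[0,1]$ is given. It is symmetric, equals 0 when an argument is null, and equals 1 on equal non-null arguments. We fix $\varepsilon\in[0,1)$, which the adversary knows.

**Definition 1.** *An array $D'$ is* admissible *for $D$ if it has the same size and support as $D$, and corresponding non-null entries have similarity at least $1-\frac\varepsilon2$. The row of $D'$ corresponding to $r$ is denoted by $r'$.*

**Definition 2.** *For a record $y$ and an attribute $i$, let*
$$N_i(y)=\begin{cases}\{v: sim(v,y_i)\ge1-\frac\varepsilon2\}&\text{if }y_i\neq\perp,\\ \mathbb V\setminus\{\perp\}&\text{if }y_i=\perp.\end{cases}$$
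*Records $y_1,y_2$* conflict *at $i$ if $N_i(y_1)\cap N_i(y_2)=\emptyset$. A database is* $d$-separated *if any two of its rows conflict on at least $d$ attributes.*

The sets $N_i(y)$ are non-empty, so a null entry never produces a conflict. By *exact values* we mean that $sim$ is the indicator of equality on non-null values, which forces $D'=D$. With exact values, a fully supported $d$-separated database is a code of minimum distance at least $d$.

**Definition 3.** *At* hiding rate *$\rho\in(0,1)$, each attribute in the support of the target $r$ is hidden independently with probability $\rho$. Let $H$ be the hidden set and $S=supp(r)\setminus H$. The adversary receives $D$ and the vector $r'|_S$, which agrees with $r'$ on $S$ and is null elsewhere.*

The array $D'$ is fixed before $H$ is drawn. The adversary cannot tell a hidden attribute from a null one.

**Definition 4.** *Let $R$ be a uniformly random record. The* worst-case probability of success *is*
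$$P^*(n,d,\rho)=\inf_D\ \sup_A\ \inf_{D'}\ P[A(R'|_S,D)=R].$$
*Here $D$ ranges over the $d$-separated databases with at most $n$ records, for all $c,\mathbb V,sim,\varepsilon$. The adversary $A$ may be randomized, and $D'$ ranges over the admissible arrays.*

## 3 A Theorem on Sparse Databases

In [11], records are compared by
$$Sim_{1-\varepsilon}(x,y)=\frac{|\{i:sim(x_i,y_i)\ge1-\varepsilon\}|}{|supp(x)\cup supp(y)|}.$$
A database is $(\sigma,\delta)$*-sparse* if at most a fraction $\delta$ of its rows have similarity at least $\sigma$ to another row. It can be *perfectly $(p,m)$-de-anonymized* if some adversary outputs $R$ with probability at least $p$ when $S$ is a uniformly random $m$-subset of $supp(R)$. The adversary $\hat A$ of [11] collects the *candidates* $y$ with $sim(r'_i,y_i)\ge1-\frac\varepsilon2$ for all $i\in S$, and outputs one of minimum support.

**Theorem 8(a) of [11].** *Suppose that $1-sim$ satisfies the triangle inequality on non-null values, $D$ is $(\sigma,\delta)$-sparse, and $D'$ is admissible. If all supports have size at least $m$ and*
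$$m\ge\frac{\log(n/\delta)}{\log((1+\sigma)/(2\sigma))},\tag{3.1}$$
*then $\hat A$ perfectly $(1-2\delta,m)$-de-anonymizes $D$.*

**Remark 1.** Under the triangle inequality, two non-null entries of similarity less than $1-\varepsilon$ produce a conflict. Suppose that $D$ is also fully supported and $(\sigma,\delta)$-sparse. After deleting at most a fraction $\delta$ of its rows, it is then $d$-separated with $d=\lfloor(1-\sigma)c\rfloor+1$. When $d\le L/2$ and $\sigma\ge\frac14$, the right side of (3.1) is at least $2\sigma L/(1-\sigma)>c$, so the theorem is vacuous.

At hiding rate $\rho$, a record with $d$ conflicts with the target remains a candidate with probability at most $\rho^d$. The union bound therefore gives failure probability at most $n\rho^d$.

### 3.1 Cases Where the Known Methods Stop at $n^{-1/d}$

We use the identity
$$E\Big[\frac1{1+\mathrm{Bin}(N-1,p)}\Big]=\frac{1-(1-p)^N}{Np}\le\frac1{Np}.\tag{3.2}$$
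In the first two cases, the attributes form $n$ blocks of size $d$.

**Case 1.** Values are exact. Record $k$ is null on block $k$ and equals 1 elsewhere. Given any two records, each has $d$ values that the other lacks, so the bound $n\rho^d$ holds for $\hat A$.

The records that could have produced an observation are the target and those whose block is entirely hidden. All of them produce it with the same probability. By (3.2), *every* adversary succeeds with probability at most $1/(n\rho^d)$. Thus the union bound is sharp for differences in support, which is why Definition 2 counts conflicts.

**Case 2.** Let $sim(u,v)=\max(1-|u-v|,0)$ and $\varepsilon=\frac12$. Define the $k$-th rows as follows.

| | Blocks before $k$ | Block $k$ | Blocks after $k$ |
|---|---|---|---|
| $D$ | $0$ | $1$ | $1/2$ |
| $D'$ | $1/4$ | $3/4$ | $1/4$ |

Then $D$ is fully supported and $d$-separated, and $D'$ is admissible. For target $k$, a record $l<k$ is a candidate whenever block $l$ is hidden. If $\hat A$ breaks ties uniformly, as in the experiments of [11], its probability of success is at most
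$$\frac1n\sum_{k=1}^n\min\Big(1,\frac1{k\rho^d}\Big).$$
This tends to 0 when $n\rho^d\to\infty$. With errors, going beyond the union bound requires a different choice among the candidates.

**Case 3.** Values are exact, $c=d$, and record $k$ is $(k,\dots,k)$. The expected number of candidates is $1+(n-1)\rho^d$. Theorem 11 of [11] bounds the probability of success from below by the reciprocal of this expectation. That bound also vanishes when $n\rho^d\to\infty$, although the attack succeeds with probability at least $1-\rho^d$.

## 4 Results

The first lemma is used by the adversary, and the second supplies the hard databases.

**Lemma 1.** *Let $Y$ be a non-empty finite set. For each $y\in Y$, let $w(y)>0$ and let $N(y)$ be a non-empty subset of a set $W$. There is a finitely supported probability distribution $Q$ on $W$, with $Q(N(y))>0$ for all $y$, such that for every $v\in W$,*
$$\sum_{y:\,v\in N(y)}\frac{w(y)}{Q(N(y))}\le\sum_{y\in Y} w(y).$$

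*Proof.* Only the pattern $\{y:v\in N(y)\}$ of an element $v$ matters, so we may assume that $W$ is finite. Choose $Q$ to maximize $\prod_yQ(N(y))^{w(y)}$. The maximum exists and is positive. The derivative of its logarithm in the direction of the point mass at $v$ is non-positive, that is,
$$\sum_yw(y)\Big(\frac{\mathbf 1[v\in N(y)]}{Q(N(y))}-1\Big)\le0.\qquad\square$$

**Lemma 2.** *Let $3\le d\le L/2$ and $K=\lfloor\log_2n\rfloor$.*

*(1) There is a binary linear code of dimension $K$, distance at least $d$ and length $\ell=K+g$, where $g=\lceil2t\log_2(64z)\rceil$. Its length satisfies $L\le\ell\le6L$.*

*(2) If $n\to\infty$ and $d=L^{o(1)}$, there is such a code with $g\le(1+o(1))\,t\log_2z$ instead.*

*(3) Use either code as a database with exact values, and let $J$ be the number of hidden attributes. Every adversary succeeds with probability at most*
$$E[\min(1,2^{g-J})].\tag{4.1}$$

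*Proof.* (1) Since $z\ge2$, we have $\log_2(64z)\le3.5z$, so $g\le3.5L+1$. As $L\ge6$, this gives $L\le\ell\le6L$. By the Gilbert–Varshamov bound [10], the code exists if $\sum_{i\le d-2}\binom{\ell-1}{i}<2^g$. This sum is at most
$$\Big(\frac{e\ell}{2t}\Big)^{2t}\le(12ez)^{2t}<2^g.$$

(2) For $\mu\ge3$ and $t<2^{\mu-1}$, there is a binary BCH code of length $2^\mu-1$, redundancy at most $\mu t$ and distance at least $2t+1$ [10]. A parity bit raises the distance to at least $2t+2\ge d$. Take the least $\mu$ with $2^\mu\ge2K$. Then $\mu t=o(K)$, so for large $n$ the code can be shortened to dimension $K$. Its redundancy is at most $\mu t+1=(1+o(1))t\log_2L$, and $\log z\sim\log L$.

(3) Fix the hidden set and the adversary's random choices, both of which are independent of $R$. There are at most $2^{\ell-J}$ possible inputs, so at most that many of the $2^K$ records are recovered. $\square$

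### 4.1 New Adversary Output: a Candidate With Small Surprise

**Algorithm $\hat C$.** The parameters are $\beta\in(0,1-\rho)$, $s>0$ and an integer $j\ge0$. Put $\alpha=1-\rho-\beta$ and $B=s/(j+1)$. The input is $(r'|_S,D)$.

1. Form $G\subseteq S$ by keeping each element independently with probability $\alpha/(1-\rho)$. Give each record the weight $w(y)=1$.
2. For $i=1,\dots,c$, in this order:
   - Apply Lemma 1 to the records of positive weight and their sets $N_i(y)$, choosing the distribution $Q_i$ by a fixed rule.
   - Define the *surprise* of each record as $a_i(y)=-\log Q_i(N_i(y))\in[0,\infty]$.
   - If $i\in G$, replace each positive weight $w(y)$ by $w(y)/Q_i(N_i(y))$ when $r'_i\in N_i(y)$, and by 0 otherwise.
3. Call $y$ *listed* if $r'_i\in N_i(y)$ for all $i\in S$ and
$$\sum_{i\notin S}\min(a_i(y),B)<s.\tag{4.2}$$
4. Output any listed record, or an arbitrary record if none is listed.

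With exact values and full support, $Q_i$ is simply the distribution of attribute $i$ among the records that agree with the target on the earlier attributes of $G$.

For the analysis, fix a database with at most $n\ge2$ records, an admissible $D'$ and a target $r$. Each attribute of $supp(r)$ independently falls in $H$, in $G$, or in neither, with probabilities $\rho$, $\alpha$ and $\beta$. Set
$$\lambda=\frac{\rho\,(1+L/s)}{1-\beta}.$$

**Proposition 3.** *If $\lambda<1$, the probability that $r$ is not listed is at most $\min\{\lambda,(\lambda e^{1-\lambda})^{j+1}\}$.*

*Proof.* By Lemma 1, the total weight never exceeds $n$. Since $r'_i\in N_i(r)$ on $supp(r)$, the final weight of $r$ is $\exp\sum_{i\in G}a_i(r)$. Hence, for every outcome,
$$\sum_{i\in G}a_i(r)\le L.\tag{4.3}$$

Let $b_i=\min(a_i(r)/B,1)$. This number is determined by $G\cap\{1,\dots,i-1\}$, and it is 0 outside $supp(r)$. Put
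$$X=\sum_{i\in H}b_i,\qquad Y=\sum_{i\in G}b_i.$$
The target is not listed exactly when $X\ge j+1$.

Write $\omega=\rho/\alpha$ and $x=\omega L/s$. Then $\lambda=(x+\omega)/(1+\omega)$, and so
$$\lambda-x=\omega(1-\lambda)>0.\tag{4.4}$$
By (4.3), $Y\le(j+1)x/\omega$. Since $b_i$ is independent of the status of attribute $i$, we have $E[X]=\omega E[Y]\le(j+1)x$. Markov's inequality gives $P[X\ge j+1]\le x\le\lambda$.

For the other bound, expose the attributes of $supp(r)$ in order. Attribute $i$ contributes one factor to $\lambda^{-X}(x/\lambda)^Y$. Given the earlier attributes, this factor has expectation
$$\rho\lambda^{-b_i}+\alpha(x/\lambda)^{b_i}+\beta\ \le\ 1+b_i\Big(\rho\,\frac{1-\lambda}{\lambda}-\alpha\,\frac{\lambda-x}{\lambda}\Big)=1,$$
by convexity in $b_i\in[0,1]$ and (4.4). Thus $E[\lambda^{-X}(x/\lambda)^Y]\le1$. Using the bound on $Y$, we obtain
$$P[X\ge j+1]\le\big(\lambda\,(\lambda/x)^{x/\omega}\big)^{j+1}.$$
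Finally, $(\lambda/x)^{x/\omega}\le e^{(\lambda-x)/\omega}=e^{1-\lambda}$. $\square$

The next bound replaces the union bound. It does not depend on $n$.

**Proposition 4.** *Let $D$ be $d$-separated, and let $h\ge1$ be an integer with $2(h+j)<d$. The expected number of listed records other than $r$ is at most $e^s(\rho/\beta)^h$.*

*Proof.* Condition on $G$. This fixes every $Q_i$ and every $a_i(y)$. Let $F=supp(r)\setminus G$, and let $\pi$ be the conditional distribution of $H$. Each element of $F$ is hidden independently with probability $\rho/(\rho+\beta)$. Hence, for disjoint $H_0,T\subseteq F$,
$$\pi(H_0\cup T)=\pi(H_0)\,(\rho/\beta)^{|T|}.\tag{4.5}$$

For $y\ne r$, let $\Delta_y=\{i\in supp(r):r'_i\notin N_i(y)\}$. This set contains every conflict between $y$ and $r$, so it has at least $d$ elements. Let $T_y$ consist of the first $h$ of them. If $y$ is listed, then $T_y\subseteq\Delta_y\subseteq H$.

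For $H_0\subseteq F$, define
$$\mathcal Y(H_0)=\{y\ne r:\ T_y\subseteq F\setminus H_0,\text{ and }y\text{ is listed when }H=H_0\cup T_y\}.$$
Substituting $H_0=H\setminus T_y$ for each $y$ and using (4.5), the conditional expectation we want equals
$$(\rho/\beta)^h\sum_{H_0\subseteq F}\pi(H_0)\,|\mathcal Y(H_0)|.$$
It remains to show that $|\mathcal Y(H_0)|\le e^s$ for every $H_0$.

Let $U$ consist of $H_0$ and all the attributes outside $supp(r)$. For $y\in\mathcal Y(H_0)$, let $U_y=\{i\in U:a_i(y)<B\}$. When $H=H_0\cup T_y$, the set $U$ is disjoint from $S$. So (4.2) and $s=(j+1)B$ give
$$|U\setminus U_y|\le j,\qquad\sum_{i\in U_y}a_i(y)<s.$$
Under the product distribution $\prod_{i\in U}Q_i$, the box
$$\Gamma_y=\{(v_i)_{i\in U}:\ v_i\in N_i(y)\text{ for all }i\in U_y\}$$
therefore has probability greater than $e^{-s}$.

We claim that these boxes are pairwise disjoint. Take distinct $y_1,y_2\in\mathcal Y(H_0)$, and suppose that they conflict at some $i\notin U$. Then $i\in supp(r)\setminus H_0$, and $r'_i$ lies outside at least one of $N_i(y_1)$ and $N_i(y_2)$. Thus
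$$i\in(\Delta_{y_1}\cup\Delta_{y_2})\setminus H_0=T_{y_1}\cup T_{y_2}.$$
So at most $2h$ conflicts lie outside $U$. At most $2j$ lie in $U\setminus(U_{y_1}\cap U_{y_2})$. Since $d>2h+2j$, some conflict lies in $U_{y_1}\cap U_{y_2}$, and the claim follows.

Disjoint events of probability greater than $e^{-s}$ number at most $e^s$. $\square$

**Theorem 5.** *Let $D$ be $d$-separated with at most $n\ge2$ records. Let $h\ge1$ and $j\ge0$ be integers with $2(h+j)<d$, and let $s>0$ and $\beta\in(0,1)$ satisfy $\lambda<1$. For every admissible $D'$ and every target $r$, at hiding rate $\rho$,*
$$P[\hat C(r'|_S,D)\ne r]\le\min\{\lambda,(\lambda e^{1-\lambda})^{j+1}\}+e^s(\rho/\beta)^h.$$

*Proof.* The condition $\lambda<1$ implies $\beta<1-\rho$, so the algorithm is defined. It succeeds whenever $r$ is the only listed record. Apply Propositions 3 and 4. $\square$

### 4.2 The Order of the Threshold

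Recall that $\rho_0=\frac{d}{\log n}\log\frac{\log n}{d}$.

**Theorem 6.** *Let $3\le d\le\frac12\log n$.*

*(a) If $\rho\le10^{-7}\rho_0$, then $P^*(n,d,\rho)\ge1-2^{-d}$.*

*(b) If $16\rho_0\le\rho<1$, then $P^*(n,d,\rho)\le2^{-d}$.*

*Proof.* (a) Write $\gamma=10^{-7}$. In Theorem 5 take
$$h=\lceil t/2\rceil,\qquad j=\lfloor t/2\rfloor,\qquad\beta=\tfrac12,\qquad s=\tfrac h2\log z.$$
Both $h$ and $j+1$ are at least $d/8$. Since $\rho\le\gamma$ and $\rho L\le\gamma d\log z$,
$$\lambda\le2\gamma+4\gamma d/h\le34\gamma.$$
Since $\log z\le\sqrt z$,
$$e^s(\rho/\beta)^h=(2\rho\sqrt z)^h\le(2\gamma)^h.$$
As $34e<100$ and $100\gamma<4^{-8}$, the failure probability is at most $2(100\gamma)^{d/8}\le2\cdot4^{-d}\le2^{-d}$.

(b) Use the code in Lemma 2(1). It satisfies $2^g\le2(64z)^{d-1}\le z^{7d}$. By (4.1), the probability of success is at most
$$2^gE[2^{-J}]=2^g(1-\rho/2)^\ell\le z^{7d}e^{-\rho L/2}\le z^{-d}\le2^{-d}.\qquad\square$$

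**Remark 2.** Consider a fully supported database with exact values and distinct rows. Given $S$, an adversary that always outputs a candidate recovers one record for each distinct projection on $S$, and no adversary recovers more. So in this case the guarantees for a random target also hold for $\hat A$ itself. In combinatorial terms, under the hypotheses of (a), a code with $n$ words and distance $d$ has on average at least $(1-2^{-d})n$ distinct projections.

### 4.3 The Constant in the Threshold

**Theorem 7.** *Let $n\to\infty$ and $3\le d=o(\log n)$. Fix $\theta>0$, and put*
$$\rho=\theta\cdot\frac{\lfloor(d-1)/2\rfloor}{\log n}\,\log\frac{\log n}{d}.$$

*(a) If $\theta<1$, then $\liminf P^*(n,d,\rho)\ge1-\theta$. If also $d\to\infty$, then $P^*(n,d,\rho)\to1$.*

*(b) If $\theta>1$ and $d=(\log n)^{o(1)}$, then $P^*(n,d,\rho)\to0$. If $\theta>2$, the same holds without the extra condition on $d$.*

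*(c) If $d$ is fixed, then $\limsup P^*(n,d,\rho)<1$ for every $\theta>0$.*

*Proof.* Here $z\to\infty$ and $\rho\to0$.

(a) Fix $\eta\in(0,1)$ with $\theta<(1-\eta)^2$. In Theorem 5 take $\beta=\eta$ and $s=(1-\eta)h\log z$. Since $\rho\le(\log z)/z$, for any choice of $h\ge1$ we have
$$e^s(\rho/\beta)^h\le\Big(\frac{\log z}{\eta z^\eta}\Big)^h\to0,\qquad
\lambda=\frac{\theta}{(1-\eta)^2}\cdot\frac th+o(1).$$
With $h=t$ and $j=0$, the failure probability is at most $\theta/(1-\eta)^2+o(1)$. Letting $\eta\to0$ proves the first statement.

If $d\to\infty$, take $j=\lfloor\sqrt t\rfloor$ and $h=t-j$. Then $\lambda$ tends to a limit smaller than 1, and so does $\lambda e^{1-\lambda}$. Hence $(\lambda e^{1-\lambda})^{j+1}\to0$.

(b) Use Lemma 2(2) for the first statement and Lemma 2(1) for the second. The redundancy $g$ is at most $(1+o(1))t\log_2z$ and $(2+o(1))t\log_2z$, respectively. In both cases,
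$$E[J]\ge\rho K=(\theta-o(1))\,t\log_2z\to\infty,\qquad \mathrm{Var}(J)\le E[J].$$
By Chebyshev's inequality, $J-g\to\infty$ in probability. Thus (4.1) tends to 0.

(c) Let $q\in[L,2L)$ be a power of 2, and put $k=\lfloor L/\log q\rfloor$ and $\ell=k+d-1$. For large $n$ we have $\ell\le q$. The Reed–Solomon code of length $\ell$ and dimension $k$ over $\mathbb F_q$ then has $q^k\le n$ words and distance $d$.

Since $\rho\ell\to\theta t$, the number $J$ of hidden attributes converges in distribution to a Poisson variable with mean $\theta t$. So $P[J\ge d]$ has a positive limit. Given a hidden set with $J\ge d$, there are at most $q^{k-1}$ possible inputs, and the probability of success is at most $1/q$. $\square$

For fixed $d\ge3$, the point at which the worst-case probability of success vanishes is therefore $t\log\log n/\log n$. Part (c) shows that the condition $d\to\infty$ in (a) is necessary. When $d\to\infty$ and $d=(\log n)^{o(1)}$, the probability jumps from 1 to 0 at $\frac d2\log\log n/\log n$.

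**Remark 3.** The hypothesis $d\ge3$ cannot be dropped. The parity code has $d=2$ and $g=1$. The argument for (4.1) shows that on this code the probability of success tends to 0 as soon as $\rho\log n\to\infty$.

### 4.4 Auxiliary Information of Fixed Size

We now return to the model of [11], in which the adversary knows exactly $m$ values.

**Lemma 8.** *Let $D$ be fully supported, and suppose that an adversary fails with probability at most $f$ at hiding rate $\rho$. Then some adversary with $m$ random values fails with probability at most $f/P[\mathrm{Bin}(c,\rho)\ge c-m]$.*

*Proof.* Draw $J$ from $\mathrm{Bin}(c,\rho)$ conditioned on $J\ge c-m$. Discard $J-(c-m)$ of the known values uniformly at random, and run the given adversary. Its input is distributed as at hiding rate $\rho$, conditioned on at least $c-m$ values being hidden. $\square$

**Theorem 9.** *Let $d=\lfloor(1-\sigma)c\rfloor+1$, and assume $3\le d\le\frac12\log n$.*

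*(a) Suppose that $1-sim$ satisfies the triangle inequality on non-null values. Let $D$ be fully supported and $(\sigma,\delta)$-sparse, with at most $n$ records and $c$ attributes. If $(1-10^{-7}\rho_0)c\le m\le c$, then a single adversary perfectly $(1-\delta-2^{1-d},m)$-de-anonymizes $D$ for every admissible $D'$.*

*(b) If $c\ge6\log n$ and $m\le(1-16\rho_0)c$, there is a fully supported, binary, $(\sigma,0)$-sparse database, with at most $n$ records and $c$ attributes, on which every adversary with $m$ exact values succeeds with probability at most $2^{-d}$.*

*(c) Parts (a) and (b) of Theorem 7, under their respective conditions on $d$ and $\theta$, also hold with $m$ random values. Here the worst case is over fully supported $d$-separated databases with $c\ge6\log n$ attributes, and $1-m/c=(\theta+o(1))\,t(\log z)/L$.*

*Proof.* (a) Run the attack on the $d$-separated part of $D$ given by Remark 1. It contains the target with probability at least $1-\delta$. Apply the adversary of Theorem 6(a) and Lemma 8, with $\rho=10^{-7}\rho_0\ge1-m/c$. A binomial distribution with integer mean has that mean as a median [9], so the denominator in Lemma 8 is at least $\frac12$.

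(b) Append constant columns to the code in Lemma 2(1) until there are $c$ attributes. Its distance exceeds $(1-\sigma)c$, so it is $(\sigma,0)$-sparse. The bound (4.1) still holds if $J$ counts the hidden attributes among the original $\ell$.

Now $J$ is hypergeometric. By [7, Theorem 4], a convex function of $J$ has expectation at most that of the same function of $\mathrm{Bin}(\ell,1-m/c)$. Applying this to $2^{-J}$, the calculation in Theorem 6(b) is unchanged.

(c) For $\theta<1$, choose $\theta'\in(\theta,1)$ and use Lemma 8 with $\rho=\theta't(\log z)/L$. Since $c-m\to\infty$ and $\rho c/(c-m)\to\theta'/\theta>1$, the denominator tends to 1. Now let $\theta'$ decrease to $\theta$.

For the impossibility statements, pad the codes as in (b). The proof of Theorem 7(b) uses only the mean of $J$ and the inequality $\mathrm{Var}(J)\le E[J]$, and both carry over to the hypergeometric distribution. $\square$

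## 5 Conclusions

The guarantee of [11] extends well into the range where its bound exceeds the number of attributes, provided that records differ in their values. With $3\le d\le\frac12\log n$ conflicts between any two records, an adversary can miss a fraction of order $\frac d{\log n}\log\frac{\log n}d$ of the target's values, and in the worst case no more. When records differ only in their supports, the fraction $n^{-1/d}$ given by the union bound can be the correct one. The similarity function of [11] counts both kinds of difference alike, although their effects on linkage are far apart.

Two questions remain. For $d=o(\log n)$ beyond the range $(\log n)^{o(1)}$, Theorem 7 leaves a factor of 2, which mirrors the gap between the Hamming and Gilbert–Varshamov bounds. For fixed $d$ and $\theta<1$, the worst-case probability of success stays away from both 0 and 1, and we have not determined its limiting value.
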